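# A Classification of Compatible Equivalence Relations in Constraint Handling Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confluence modulo equivalence allows the computations of a program to end in different states, provided that these states are equivalent. For Constraint Handling Rules (CHR), Gall and Frühwirth gave a test for this property. It applies to *compatible* equivalence relations, which are congruences for the merging of states and have a split property.

In this paper, the compatible equivalence relations are determined for every constraint domain that has at least two elements, all denoted by ground terms. Such a relation ignores some nullary constraints, and otherwise rewrites each constraint separately by a bijection from a fixed groupoid of definable bijections. Over Herbrand terms, these bijections only permute arguments. It follows that the multi-set equivalence for which the test was proposed is not compatible, although a variant with additional built-ins is.

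We also show that, over Herbrand terms, compatibility is necessary for the test without an invariant. Consider a congruence that leaves a supply of auxiliary symbols untouched and gives each constraint with distinct variables as arguments a finite class. The test is correct for all terminating programs if and only if this congruence is compatible.

## 1 Introduction

A program is *confluent* if the order of its rule applications has no effect on the result. For terminating programs in *Constraint Handling Rules (CHR)* [8], this can be decided by inspecting finitely many critical pairs [1]. Many useful programs have only a weaker property. They are confluent on the states that satisfy an invariant [7,12], or up to an equivalence relation that abstracts from the representation of data [3]. The usual example collects items in a list whose order is irrelevant.

Gall and Frühwirth [9] brought both relaxations into the equivalence-based semantics of CHR. Besides the critical pairs, their test inspects only the states that are equivalent to the left-hand side of a rule. In return, the equivalence relation must be *compatible*. This means that merging states preserves equivalence, and that every decomposition of a state carries over to all equivalent states. The permutation of lists is offered as evidence that this class is rich.

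This raises two questions. Which equivalence relations are compatible? And is compatibility only a device of the proof, or does the test need it?

We work over a constraint domain with at least two elements, all denoted by ground terms. The contributions are

- a classification of the compatible equivalence relations by sets of ignored nullary symbols and groupoids of definable bijections. It remains valid if splitting is required only under an invariant such as "at most one list constraint" (Theorem 2);
- the explicit classification for Herbrand terms and for linear rational arithmetic. Over Herbrand terms, confluence of terminating programs modulo any compatible relation that affects finitely many symbols is decidable (Corollaries 1 and 2);
- a proof that the multi-set equivalence is not compatible, contrary to [9, Example 6], together with a compatible replacement that uses additional built-ins (Corollary 3 and Proposition 1); and
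- a converse to the criterion of [9] over Herbrand terms. Among the congruences that have auxiliary symbols and give each generic constraint $p(\bar X)$ a finite class, the test without an invariant is correct exactly for the compatible ones (Theorem 3).

Section 2 recalls CHR and the confluence test. The classification is proved in Section 3 and the converse in Section 4. Section 5 relates the results to earlier work.

## 2 Preliminaries

### 2.1 Confluence Modulo Equivalence

Let $\mapsto$ be a transition relation and $\approx$ an equivalence relation on states. We write $\sigma\downarrow^\approx\tau$ if $\sigma\mapsto^*\sigma'$ and $\tau\mapsto^*\tau'$ for some $\sigma'\approx\tau'$.

**Definition 1 (confluence modulo equivalence [11]).** A transition system is *confluent modulo* $\approx$ if $\sigma\approx\tau$, $\sigma\mapsto^*\sigma'$ and $\tau\mapsto^*\tau'$ imply $\sigma'\downarrow^\approx\tau'$. It is *$\mathcal I$-confluent modulo* $\approx$ if this holds whenever $\sigma$ and $\tau$ satisfy the invariant $\mathcal I$.

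### 2.2 Constraint Handling Rules

The built-in constraints include $=$, $\top$ and $\bot$. They are interpreted in a fixed structure with universe $D$, the *constraint domain*. **Throughout, $D$ has at least two elements, and each element is the value of a ground term.** A relation is *definable* if an existentially quantified conjunction of built-ins defines it. A function is definable if its graph is.

Two domains serve as examples. The *Herbrand domain* $\mathcal H$ consists of the finite ground terms over a signature with infinitely many constants and the list constructors, with no built-ins beyond $=$, $\top$ and $\bot$. The domain $\mathcal Q$ consists of the rational numbers with linear equations and inequalities.

CHR symbols come from a fixed vocabulary, which may be infinite. For a symbol $p$ of arity $n$, we write $D^p$ for $D^n$.

**Definition 2 (state, presentation).** A *state* $\langle\mathbb G;\mathbb B;\mathbb V\rangle$ consists of a multi-set $\mathbb G=p_1(\bar t_1),\dots,p_n(\bar t_n)$ of CHR constraints, a conjunction $\mathbb B$ of built-ins and a finite set $\mathbb V$ of global variables. Its *presentation* is $(p_1,\dots,p_n;R)$. Here $R$ contains the tuple $(v,\bar d_1,\dots,\bar d_n)$, where $v$ is a valuation of all variables, if some valuation that agrees with $v$ on $\mathbb V$ satisfies $\mathbb B$ and evaluates each $\bar t_i$ to $\bar d_i$. The state is *failed* if $R=\emptyset$.

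We identify all failed states, and we identify two other states if their presentations agree after one reordering of the constraints. This is the axiomatic state equivalence of [13] (see also [2, Definition 2.5]) for the theory of the domain. Indeed, its axioms preserve the presentation up to order. Conversely, they allow us to move all argument terms into the built-in store and then to replace that store by an equivalent one. From now on, equality of states means this identification.

**Definition 3 (merging [12]).** The presentation of $\sigma\diamond\tau$ concatenates the symbols of $\sigma$ and $\tau$ and has the relation
$$\{(v,\bar d,\bar e)\mid (v,\bar d)\in R_\sigma,\ (v,\bar e)\in R_\tau\}.$$
The state $\exists V\sigma$ is obtained by making the variables of the finite set $V$ local. Finally, $\sigma\diamond_V\tau:=\exists V(\sigma\diamond\tau)$.

We regard a goal or a definable formula as a state whose free variables are global. A state without CHR constraints is a *built-in state*. The operator $\diamond$ is associative and commutative with unit $\top$. A *generic constraint* is a state $p(\bar X)$ with pairwise distinct variables $\bar X$.

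A state $\sigma$ *depends on* $X$ if $\exists X\sigma\neq\sigma$. Its set of *solutions* $\mathrm{sol}(\sigma)$ is the projection of $R_\sigma$ to the valuations. Every non-failed state has a *standard form*
$$\exists\bar Z\,\big(p_1(\bar Z_1)\diamond\dots\diamond p_n(\bar Z_n)\diamond\varphi\big),\tag{1}$$
where $\bar Z=\bar Z_1\cdots\bar Z_n$ consists of distinct fresh variables and $\varphi$ is a formula defining $R_\sigma$.

**Definition 4 (program, transition).** A *program* is a finite set of rules $H_k\backslash H_r\Leftrightarrow G\mid B_c,B_b$ with non-empty head $H_k\uplus H_r$. The variables of the guard $G$ are assumed to occur in the head. For a variant $r$ of a rule with head variables $V$, let
$$\sigma_r=\langle H_k\uplus H_r;G;V\rangle,\qquad \sigma_r'=\langle H_k\uplus B_c;G\wedge B_b;V\rangle .$$
We call $\sigma_r$ the *rule state*. The transitions are $\sigma_r\diamond_V\delta\mapsto\sigma_r'\diamond_V\delta$ for all $\delta$ for which the left side is not failed.

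In $\mathcal H$, unification gives each non-failed state a *solved form* $\exists\bar W(\mathbb G\diamond\bar X=\bar s)$, where $\mathbb G$ and $\bar s$ contain only variables from $\bar W$. For given $\bar X$, it is unique up to renaming $\bar W$. A rule without guard applies if and only if $\mathbb G$ contains an instance of its head. In particular, making variables local does not change applicability.

**Example 1 (Multi-Set Items [3,9]).** The rule
$$\mathit{mset}(L),\mathit{item}(A)\Leftrightarrow\mathit{mset}([A|L])$$
collects items in a list. Its invariant $\mathcal S$ allows at most one $\mathit{mset}$ constraint. The equivalence $\approx^S$ of [9, Example 6] permutes the lists in $\mathit{mset}$ constraints and preserves the multi-set of symbols. Thus $\mathit{mset}([a,b])\approx^S\mathit{mset}([b,a])$. If a built-in $\mathit{perm}$ for permutations of lists is available, it is also stated there that
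$$\mathit{mset}(X)\diamond\mathit{perm}(X,Y)\ \approx^S\ \mathit{mset}(Y)\diamond\mathit{perm}(X,Y).\tag{2}$$

### 2.3 Compatibility and the Confluence Test

**Definition 5 (compatibility [9]).** An equivalence relation $\approx$ on states is a *congruence* if $\sigma_1\approx\tau_1$ and $\sigma_2\approx\tau_2$ imply $\sigma_1\diamond_V\sigma_2\approx\tau_1\diamond_V\tau_2$ for all $V$.

A pair $\sigma\approx\tau$ *splits* if for every decomposition $\sigma=\sigma_1\diamond_V\sigma_2$ there are $\tau_1\approx\sigma_1$ and $\tau_2\approx\sigma_2$ with $\tau=\tau_1\diamond_V\tau_2$.

A congruence is *compatible* if all equivalent pairs split. It is *$\mathcal I$-compatible* if all equivalent pairs of states that satisfy $\mathcal I$ split.

The conditions range over all $V$, as they do in the proofs of [9, Lemmas 4 and 6]. A congruence is closed under $\exists V$, since $\exists V\sigma=\sigma\diamond_V\top$. It is also closed under substitution for global variables, since $\sigma[t/X]=\sigma\diamond_{\{X\}}(X=t)$ if $X$ does not occur in $t$.

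A *critical pair* arises by equating parts of the heads of two rules, including at least one removed constraint, and applying either rule to the resulting state [9, Definition 11].

**Definition 6 (rule state test).** A program *passes the test* for $\approx$ if

- (T1) $\sigma_1\downarrow^\approx\sigma_2$ for every critical pair $(\sigma_1,\sigma_2)$, and
- (T2) $\sigma'\downarrow^\approx\tau$ whenever $\sigma$ is a rule state, $\sigma\mapsto\sigma'$ and $\sigma\approx\tau$.

The test is *correct* for $\approx$ if every terminating program that passes it is confluent modulo $\approx$.

Every program that is confluent modulo $\approx$ passes the test. We use the following result from [9, Lemmas 5 and 6, Theorem 2], specialized to the invariant that always holds.

**Theorem 1 (Gall and Frühwirth [9]).** The test is correct for every compatible equivalence relation.

## 3 Classification of Compatible Equivalence Relations

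We first describe a family of compatible relations and then show that there are no others.

**Definition 7 (symmetry system).** A *symmetry system* $(E,\Gamma)$ consists of a set $E$ of nullary symbols and, for all symbols $p,q\notin E$, a set $\Gamma(p,q)$ of definable bijections $D^p\to D^q$. These sets must form a groupoid: $\Gamma(p,p)$ contains the identity, and the family is closed under composition and inverses.

We write $\sigma\approx_{E,\Gamma}\tau$ if both states are failed, or if after deleting all constraints from $E$ they have presentations $(p_1,\dots,p_n;R)$ and $(q_1,\dots,q_n;R')$ such that
$$R'=\{(v,g_1(\bar d_1),\dots,g_n(\bar d_n))\mid(v,\bar d_1,\dots,\bar d_n)\in R\}$$
for some $g_i\in\Gamma(p_i,q_i)$.

Each constraint may use its own bijection, but the choice must not depend on the values of any variables.

**Lemma 1 (symmetries are compatible).** For every symmetry system, $\approx_{E,\Gamma}$ is compatible.

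*Proof.* The groupoid axioms make it an equivalence relation. The bijections act on the argument columns of a presentation, whereas merging joins and projects along the valuation column. Hence the two operations commute, and $\approx_{E,\Gamma}$ is a congruence.

Let $\sigma=\sigma_1\diamond_V\sigma_2\approx_{E,\Gamma}\tau$. If $\sigma$ is failed, take $\tau_i=\sigma_i$. Otherwise, each constraint of $\sigma$ comes from one of the two factors. Apply the bijection of each constraint outside $E$ within its factor. The resulting relations are definable, so they present states. Delete the $E$-constraints from both factors and add those of $\tau$ to the first. This gives $\tau_i\approx_{E,\Gamma}\sigma_i$ with $\tau=\tau_1\diamond_V\tau_2$. ∎

It is remarked in [9] that an invariant may restore the split property. We therefore prove the converse relative to a class of invariants that includes $\mathcal S$ and the trivial invariant.

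**Definition 8 (counting invariant).** A *counting invariant* is given by a set $K$ of finite multi-sets of symbols that contains all singletons and is closed under sub-multi-sets. A state satisfies it if the state is failed or its multi-set of symbols lies in $K$.

For Lemmas 2 to 5, fix a counting invariant $\mathcal I$ and an $\mathcal I$-compatible relation $\approx$. In these lemmas, the states $\sigma$ and $\tau$ are assumed to satisfy $\mathcal I$.

**Lemma 2 (preserved information).** Let $\sigma\approx\tau$. Then

1. $\sigma$ and $\tau$ depend on the same variables,
2. $\sigma$ is failed if and only if $\tau$ is, and
3. $\mathrm{sol}(\sigma)=\mathrm{sol}(\tau)$.

*Proof.* (1) If $\sigma$ does not depend on $X$, then $\sigma=\sigma\diamond_{\{X\}}\top$. By splitting, $\tau=\tau_1\diamond_{\{X\}}\tau_2$, which does not depend on $X$.

(2) Suppose $\sigma=\bot$ and $\tau\neq\bot$. Take a fresh variable $X$ and $d\in D$. Then $\tau\diamond(X=d)\approx\bot$. The left side satisfies $\mathcal I$ and depends on $X$ because $|D|\geq2$. This contradicts (1).

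(3) Let $\bar X$ list the variables on which the two states depend. A valuation $v$ is a solution of $\sigma$ if and only if $\sigma\diamond(\bar X=v(\bar X))$ is not failed, and likewise for $\tau$. These merged states are equivalent and satisfy $\mathcal I$, so (2) applies. ∎

**Lemma 3 (complete splitting).** Let $\sigma\approx\tau$, where $\sigma$ is non-failed with standard form (1). Then
$$\tau=\exists\bar Z(\tau_1\diamond\dots\diamond\tau_n\diamond\tau_0)$$
with $\tau_i\approx p_i(\bar Z_i)$ for $i\geq1$ and $\tau_0\approx\varphi$. All $\tau_i$ are non-failed and satisfy $\mathcal I$.

*Proof.* For $n=0$, take $\tau_0=\tau$. Otherwise, split off $\varphi$ along $\diamond_{\bar Z}$, and then split off the constraints one at a time along $\diamond$. By Lemma 2, $\tau$ is not failed. Every factor of a non-failed state is non-failed, and its symbols form a sub-multi-set of the symbols of that state. So all factors satisfy $\mathcal I$, and the splitting can be repeated. ∎

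Let $E$ be the set of nullary symbols $p$ with $p\approx\top$. The letter $\varepsilon$ denotes a possibly empty merge of constraints from $E$. Thus $\varepsilon\approx\top$.

**Lemma 4 (classes of built-in states).** If $\varphi$ is a non-failed built-in state and $\tau\approx\varphi$, then $\tau=\varphi\diamond\varepsilon$ for some $\varepsilon$.

*Proof.* Write $\tau$ in standard form with constraints $q_i(\bar Z_i)$, and split $\varphi$ accordingly by Lemma 3. The factors $\rho_i\approx q_i(\bar Z_i)$ of $\varphi$ are built-in states. By Lemma 2(3), every valuation solves $\rho_i$, so $\rho_i=\top$. By Lemma 2(1), $q_i$ is nullary. Hence $q_i\in E$, and $\tau=\psi\diamond\varepsilon$ for a built-in state $\psi$. Lemma 2(3) gives $\psi=\varphi$. ∎

For a definable relation $F\subseteq D^p\times D^q$, put
$$q[F](\bar X):=\exists\bar Z\,\big(q(\bar Z)\diamond F(\bar X,\bar Z)\big).$$
This state determines $F$. For $p,q\notin E$, define
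$$\Gamma(p,q):=\{F\mid p(\bar X)\approx q[F](\bar X)\}.$$
By closure under substitution, the choice of $\bar X$ does not matter.

Write $F;F'$ for the relational composition "first $F$, then $F'$". The set $\Gamma(p,p)$ contains the identity. If $F\in\Gamma(p,q)$ and $F'\in\Gamma(q,s)$, congruence gives
$$p(\bar X)\approx\exists\bar Z\big(s[F'](\bar Z)\diamond F(\bar X,\bar Z)\big)=s[F;F'](\bar X).$$
So $\Gamma$ is closed under composition. The next lemma is the central step: splitting produces inverses.

**Lemma 5 (classes of generic constraints).** Let $p\notin E$ and $\tau\approx p(\bar X)$. Then $\tau=q[F](\bar X)\diamond\varepsilon$ for some $q\notin E$ and $F\in\Gamma(p,q)$. Moreover, there is an $F'\in\Gamma(q,p)$ with $F;F'=\mathrm{id}$.

*Proof.* By Lemma 2, $\tau$ is non-failed and depends only on $\bar X$. So it has a standard form with constraints $q_1(\bar Z_1),\dots,q_n(\bar Z_n)$ and a formula $\varphi(\bar X,\bar Z)$. Apply Lemma 3 to this form and to the equivalent state $p(\bar X)$:
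$$p(\bar X)=\exists\bar Z(\rho_1\diamond\dots\diamond\rho_n\diamond\rho_0),\qquad \rho_i\approx q_i(\bar Z_i),\quad\rho_0\approx\varphi.\tag{3}$$
Together, the factors contain exactly one CHR constraint, and its symbol is $p$. Since $p\notin E$, Lemma 4 gives $\rho_0=\varphi$. Hence the constraint lies in another factor, say $\rho_1$.

For $i\geq2$, the factor $\rho_i$ is a built-in state. Lemma 4 gives $q_i\in E$ and $\rho_i=\top$. Thus $\bar Z=\bar Z_1$. We have $q:=q_1\notin E$, for otherwise $\rho_1\approx\top$ would contradict Lemma 4.

Let $F$ be the relation defined by $\varphi$. Then $\tau=q[F](\bar X)\diamond\varepsilon$. Since $\varepsilon\approx\top$, it follows that $F\in\Gamma(p,q)$.

By Lemma 2(1), $\rho_1$ depends only on $\bar Z$. So $\rho_1=p[F'](\bar Z)$ for a definable $F'$, and $F'\in\Gamma(q,p)$. Now (3) reads $p(\bar X)=p[F;F'](\bar X)$, which means $F;F'=\mathrm{id}$. ∎

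**Theorem 2 (classification).** The compatible equivalence relations are exactly the relations $\approx_{E,\Gamma}$, and distinct symmetry systems give distinct relations. More generally, let $\mathcal I$ be a counting invariant and let $\approx$ be $\mathcal I$-compatible. Then there is a unique symmetry system $(E,\Gamma)$ such that $\approx$ and $\approx_{E,\Gamma}$ agree on the states that satisfy $\mathcal I$.

*Proof.* By Lemma 1, it suffices to prove the last statement. Let $E$ and $\Gamma$ be as defined above.

*$\Gamma$ is a groupoid of bijections.* Let $F\in\Gamma(p,q)$. Lemma 5, applied to $q[F](\bar X)$, gives $F'\in\Gamma(q,p)$ with $F;F'=\mathrm{id}$. In the same way there is an $F''$ with $F';F''=\mathrm{id}$. Then $F=F;F';F''=F''$, so also $F';F=\mathrm{id}$.

In particular, $F$ and $F'$ are total. Suppose $F(a,b)$ and $F(a,b')$, and choose $c$ with $F'(b,c)$. From $F;F'=\mathrm{id}$ we get $c=a$, and then $F';F=\mathrm{id}$ gives $b=b'$. So $F$ is a function, and by symmetry so is $F'$. They are mutually inverse bijections.

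*$\sigma\approx_{E,\Gamma}\tau$ implies $\sigma\approx\tau$.* In the standard form of $\sigma$, delete the $E$-constraints, replace each remaining $p_i(\bar Z_i)$ by $q_i[g_i](\bar Z_i)$, and add the $E$-constraints of $\tau$. The result is $\tau$. Each step preserves $\approx$ by congruence.

*$\sigma\approx\tau$ implies $\sigma\approx_{E,\Gamma}\tau$ for states satisfying $\mathcal I$.* Failed states are covered by Lemma 2(2). Otherwise, decompose $\tau$ by Lemma 3. By Lemma 4, $\tau_0=\varphi\diamond\varepsilon_0$, and $\tau_i=\varepsilon_i$ if $p_i\in E$. By Lemma 5, $\tau_i=q_i[g_i](\bar Z_i)\diamond\varepsilon_i$ with $g_i\in\Gamma(p_i,q_i)$ if $p_i\notin E$. This is the condition of Definition 7.

*Uniqueness.* For any symmetry system, $p\approx_{E,\Gamma}\top$ holds exactly for $p\in E$. For $p,q\notin E$, the equivalence $p(\bar X)\approx_{E,\Gamma}q[F](\bar X)$ holds exactly for $F\in\Gamma(p,q)$. All these states satisfy $\mathcal I$. ∎

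For a concrete domain, it remains to find the definable bijections.

**Corollary 1 (standard domains).** In $\mathcal H$, the bijections of a symmetry system are permutations of argument positions. Hence a finite vocabulary admits only finitely many compatible relations. In $\mathcal Q$, the bijections are invertible affine maps. In both domains, every groupoid of such maps occurs.

*Proof.* In $\mathcal H$, the graph of a definable bijection is the set of ground instances of a pair $(\bar s,\bar t)$ of term tuples. By totality, a tuple of distinct new constants is an instance of $\bar s$. So $\bar s$ consists of distinct variables. By surjectivity, so does $\bar t$. Since the relation is functional and injective, both tuples contain the same variables.

In $\mathcal Q$, definable sets are convex. A function with a convex graph preserves rational convex combinations and is therefore affine.

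Conversely, all maps of these two kinds are definable, and Lemma 1 applies. ∎

**Corollary 2 (decidability).** In $\mathcal H$, let $\approx$ be a compatible relation whose symmetry system differs from the trivial one on finitely many symbols. Then confluence modulo $\approx$ is decidable for terminating programs.

*Proof.* By Corollary 1, each state is equivalent to finitely many states without $E$-constraints. These are computable, so $\approx$ is decidable. The transition relation is finitely branching and terminating, so $\downarrow^\approx$ is decidable as well.

In (T2) it suffices to consider states $\tau$ without $E$-constraints. Indeed, $\sigma'\downarrow^\approx\tau$ implies $\sigma'\downarrow^\approx\tau\diamond\varepsilon$, by monotonicity of transitions and $\varepsilon\approx\top$. The test is thus finite, and Theorem 1 applies. ∎

**Corollary 3 (permutation of lists).** Let $\mathcal I$ be a counting invariant, for instance $\mathcal S$.

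1. In $\mathcal H$, no $\mathcal I$-compatible relation identifies $\mathit{mset}([a,b])$ and $\mathit{mset}([b,a])$.
2. In a domain with lists and the built-in $\mathit{perm}$, no $\mathcal I$-compatible relation satisfies (2).

*Proof.* (1) The only permutation of one argument position is the identity.

(2) By Theorem 2, there would be a function $g$ with $g(x)=y$ whenever $\mathit{perm}(x,y)$ holds. For $x=[a,b]$, this requires both $g(x)=[a,b]$ and $g(x)=[b,a]$. ∎

**Example 2 (Multi-Set Items (cont.)).** The failure of the split property can be seen directly, already for $V=\emptyset$. If $\approx^S$ is a congruence, then (2) makes the following states equivalent:
$$\sigma=\mathit{mset}([a,b])\diamond\exists Y\big(\mathit{item}(Y)\diamond\mathit{perm}([a,b],Y)\big),$$
$$\tau=\exists Y\big(\mathit{mset}(Y)\diamond\mathit{item}(Y)\diamond\mathit{perm}([a,b],Y)\big).$$
Both satisfy $\mathcal S$. A split would give $\tau=\tau_1\diamond\tau_2$ with the $\mathit{mset}$ constraint in $\tau_1$ and the $\mathit{item}$ constraint in $\tau_2$. For a fixed valuation, the possible pairs of arguments would then form a Cartesian product. In $\tau$, they form the diagonal of a two-element set.

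The classification also shows how to repair the example: the relation $\mathit{perm}$ has to be replaced by a group of bijections. For $i\geq1$, let $s_i$ exchange $t_i$ and $t_{i+1}$ in every term of the form $[t_1,\dots,t_{i+1}|u]$, and let it fix all other terms. Extend $\mathcal H$ by the graphs of the $s_i$ as built-ins. Let $\Gamma(\mathit{mset},\mathit{mset})$ be the group generated by the $s_i$, and let $\Gamma$ contain only identities otherwise.

**Proposition 1 (compatible multi-set equivalence).** In this extended domain, $\approx_{\emptyset,\Gamma}$ is compatible. For ground lists $l$ and $l'$, it identifies $\mathit{mset}(l)$ and $\mathit{mset}(l')$ exactly if $l'$ is a permutation of $l$. The program of Example 1 is $\mathcal S$-confluent modulo $\approx_{\emptyset,\Gamma}$.

The proof is given in Appendix A.

## 4 Necessity of Compatibility for the Confluence Test

Since compatibility is so restrictive, one might hope that Theorem 1 survives under a weaker hypothesis. The next example shows that it does not extend to the permutation of lists.

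**Example 3 (Multi-Set Items (cont.)).** In $\mathcal H$, take the least congruence with
$$\mathit{mset}([A_1,\dots,A_n])\approx\mathit{mset}([A_{\pi(1)},\dots,A_{\pi(n)}])$$
for all $n$ and all permutations $\pi$. It changes only $\mathit{mset}$ constraints whose argument is a list of known length.

Consider the program with the single rule $\mathit{mset}(L)\Leftrightarrow\mathit{item}(L)$. Its critical pair is trivial, and its rule state is equivalent only to itself. So it passes the test. However, the equivalent states $\mathit{mset}([a,b])$ and $\mathit{mset}([b,a])$ lead to the inequivalent final states $\mathit{item}([a,b])$ and $\mathit{item}([b,a])$.

To show that this is typical, we need symbols in which a program can record its input.

**Definition 9 (auxiliary symbols).** A congruence *has auxiliary symbols* if there is a set of CHR symbols, with infinitely many of each positive arity, such that every state over these symbols is equivalent only to itself. This includes all built-in states and $\bot$.

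Over a large enough vocabulary, the congruence of Example 3 has auxiliary symbols. The first lemma holds in every constraint domain. It shows that, when the test is correct, finite classes of the generic constraints given by a groupoid determine the whole congruence.

**Lemma 6 (recording program).** Let $\approx$ be a congruence with auxiliary symbols for which the test is correct. Let $(\emptyset,\Gamma)$ be a symmetry system. Suppose that the $\approx$-class of every generic constraint is finite and equals its $\approx_{\emptyset,\Gamma}$-class. Then $\approx$ equals $\approx_{\emptyset,\Gamma}$.

*Proof.* As in Theorem 2, congruence gives ${\approx_{\emptyset,\Gamma}}\subseteq{\approx}$. For the converse, let $\sigma\approx\tau$. Since $\bot$ is alone in its class, we may assume that neither state is failed.

Call $p$ and $q$ *connected* if $\Gamma(p,q)\neq\emptyset$. Let $\Pi$ be the set of symbols connected to a symbol of $\sigma$ or $\tau$. By hypothesis, $\Pi$ and all sets $\Gamma(p,q)$ are finite. For each connected component $C$ of $\Pi$, choose a symbol $p_C\in C$. Choose also pairwise distinct auxiliary symbols $o_C\notin\Pi$, where $o_C$ has one argument more than $p_C$.

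For each component $C$ and each $p\in C$, the program $\mathcal P$ has the rule
$$p(\bar X)\Leftrightarrow o_C(T,g_1(\bar X)),\dots,o_C(T,g_m(\bar X)),\qquad\{g_1,\dots,g_m\}=\Gamma(p,p_C).$$
Here $T$ is a local variable, and the values $g_j(\bar X)$ are expressed by defining formulas in the body. We call the $m\geq1$ constraints produced by one application a *block*.

Each step reduces the number of constraints over $\Pi$, so $\mathcal P$ terminates. A rule overlaps only with itself, and the two results are equal. This gives (T1).

The states equivalent to the rule state $p(\bar X)$ are the $q[h](\bar X)$ with $h\in\Gamma(p,q)$. The map $g\mapsto g\circ h$ is a bijection from $\Gamma(q,p_C)$ to $\Gamma(p,p_C)$. Hence $q[h](\bar X)$ and $p(\bar X)$ have the same successor. This gives (T2).

Since the test is correct, the final states $\hat\sigma$ and $\hat\tau$ of $\sigma$ and $\tau$ are equivalent. They contain only auxiliary symbols, so they are equal. Order their constraints so that the presentations coincide.

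The variables $T$ of different blocks range independently over $D$. Thus two constraints belong to the same block if and only if their first arguments agree throughout the relation. The common presentation therefore has the same blocks, whether it is read as $\hat\sigma$ or as $\hat\tau$.

Keep one constraint from each block, and project away the other constraints and all first arguments. Rename each $o_C$ to $p_C$. The resulting state arises from $\sigma$ by applying one element of $\Gamma$ to each constraint, and it arises from $\tau$ in the same way. Hence $\sigma\approx_{\emptyset,\Gamma}\tau$. ∎

In the Herbrand domain, correctness of the test also forces the hypothesis on the generic constraints, as soon as their classes are finite.

**Lemma 7 (finite generic classes).** In $\mathcal H$, let $\approx$ be a congruence with auxiliary symbols for which the test is correct. Suppose that every generic constraint has a finite class. Then every state equivalent to a generic constraint $p(\bar X)$ has the form $q(\bar Y)$, where $\bar Y$ is a permutation of $\bar X$.

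*Proof.* Let $\tau\approx p(\bar X)$.

*Step 1: $\tau=\exists\bar W\,\mathbb G$ for a non-empty goal $\mathbb G$ whose variables are exactly $\bar X$ and $\bar W$.*

The state $\tau$ is neither failed nor built-in, since such states are alone in their classes. Merging $\tau$ with ground values for distinct variables never fails, because merging $p(\bar X)$ with them does not. So every valuation solves $\tau$, and its solved form can be written as $\exists\bar W\,\mathbb G$.

If $\tau$ depended on a variable outside $\bar X$, renaming that variable would give infinitely many states equivalent to $p(\bar X)$. If $\tau$ did not depend on some $X_i$, renaming $X_i$ would give infinitely many variants of $p(\bar X)$ equivalent to $\tau$. Both cases contradict finiteness.

*Step 2: if the symbol $q$ occurs in $\tau$, then $q(\bar U)\approx p(\bar V)$ for distinct variables $\bar U$ and a permutation $\bar V$ of $\bar U$.*

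By Step 1, the members of the class of $q(\bar U)$ have the form $\exists\bar W_j\,\mathbb G_j$. Let $\mathcal P_q$ consist of the finitely many rules $\mathbb G_j\Leftrightarrow\bot$. Every step fails, so $\mathcal P_q$ terminates and satisfies (T1).

For (T2), let $\rho$ be equivalent to the rule state $\mathbb G_j$. Then $\exists\bar W_j\,\rho\approx q(\bar U)$. So $\exists\bar W_j\,\rho$ is a member of the class, and its own rule applies to it. That rule also applies to $\rho$, which gives $\rho\mapsto\bot$.

Hence $\mathcal P_q$ is confluent modulo $\approx$. It contains the rule $q(\bar U)\Leftrightarrow\bot$, so $\tau\mapsto\bot$, and therefore $p(\bar X)\downarrow^\approx\bot$. Since $\bot$ is alone in its class, some rule of $\mathcal P_q$ applies to $p(\bar X)$. Its head must be a single constraint $p(\bar V)$ with distinct variables. Thus $q(\bar U)\approx\exists\bar W\,p(\bar V)$, and $\bar V$ contains all of $\bar U$ by Step 1. So the arity of $q$ is at most that of $p$.

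Now $p$ occurs in a state equivalent to $q(\bar U)$, and the same argument gives the opposite inequality. Hence $\bar V$ is a permutation of $\bar U$.

*Step 3: the form of $\tau$.*

By Step 2, we can replace every constraint of $\tau$ by a $p$-constraint with permuted arguments. This gives $p(\bar X)\approx\exists\bar W\,\mathbb G^*$. Let $\mathbb G^*$ have $k\geq1$ constraints and $f$ occurrences of function symbols, constants included.

Starting from $p(\bar X)$, repeatedly replace a constraint $p(\bar s)$ by $\mathbb G^*[\bar s/\bar X]$, with fresh local variables. Every replacement preserves $\approx$ and increases the number of constraints by $k-1$. Since every $X_i$ occurs in $\mathbb G^*$, it also increases the number of occurrences of function symbols by at least $f$. The class is finite, so $k=1$ and $f=0$.

Thus $\tau$ is a single constraint of the same arity as $p$. Its arguments are variables and include all of $\bar X$, so they form a permutation of $\bar X$. ∎

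**Theorem 3 (exact scope of the test).** In the Herbrand domain, let $\approx$ be a congruence with auxiliary symbols under which every generic constraint has a finite class. Then the test is correct for $\approx$ if and only if $\approx$ is compatible.

*Proof.* "$\Leftarrow$" is Theorem 1.

"$\Rightarrow$": Let $\Gamma(p,q)$ be the set of argument permutations $g$ with $p(\bar X)\approx q(g(\bar X))$. Since $\approx$ is an equivalence relation that is closed under substitution, $(\emptyset,\Gamma)$ is a symmetry system. By Lemma 7, it describes the classes of all generic constraints. Lemma 6 shows that $\approx$ equals $\approx_{\emptyset,\Gamma}$, which is compatible by Lemma 1. ∎

The finiteness assumption says precisely that (T2) involves finitely many states for each rule without guard whose head is one generic constraint. Example 3 is an instance of the following consequence, which is valid in every constraint domain.

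**Corollary 4 (congruences that fix generic constraints).** Let $\approx$ be a congruence with auxiliary symbols, different from equality, under which each generic constraint is equivalent only to itself. Then some terminating program passes the test without being confluent modulo $\approx$.

*Proof.* Otherwise, Lemma 6 with the groupoid of identities would show that $\approx$ is equality. ∎

## 5 Discussion and Related Work

The closest work is [9], from which compatibility, the test and Theorem 1 are taken. That paper gives one example for the failure of each of its two conditions, and we are not aware of an earlier classification.

Corollary 3 contradicts the compatibility claim for $\approx^S$ in [9, Example 6 and Appendix A.1]. The proof there assumes that a constraint $\mathit{mset}(L)$ of a merged state can be exchanged for a permuted one inside one factor. However, that factor may contain only a variable that the other factor binds, and the permuted list may be correlated with the other factor, as in Example 2. Theorem 1 is not affected by this. Nor do we dispute that the multi-set program is confluent modulo the order of its list; see [3] and Proposition 1.

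Christiansen and Kirkeby [3,4,5] describe invariants and equivalences in a meta-language and do not require a split property. They observe that the approach of [9] inherits infinitely many proof cases from invariant-based confluence. The limitation found here is of a different kind, since it is present without any invariant. Conversely, Corollary 2 shows that over Herbrand terms a compatible relation on finitely many symbols never by itself causes infinitely many cases.

Another motivation in [3] is the pruning of equally good solutions. Over all states, this lies outside the compatible class in every domain considered here. The rule $\mathit{best}(S,X)\,\backslash\,\mathit{best}(S,Y)\Leftrightarrow\top$ takes its rule state to the final states $\mathit{best}(S,X)$ and $\mathit{best}(S,Y)$. These depend on different variables, so by Lemma 2 no compatible relation identifies them.

Conditions that transport decompositions are familiar in algebra, for example as Vaught relations on refinement monoids [6]. Guetta [10] shows that discrete Conduché functors between free $\omega$-categories, which lift decompositions, send generators to generators. Lemma 5 has a similar flavor. For CHR, the built-in store and the local variables add a further step: the link between two equivalent generators is at first an arbitrary definable relation, which has to be proved invertible.

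Our results have the following limits. The classification covers counting invariants, but not, for example, groundness. Theorem 3 concerns the test without an invariant, and it makes no claim about congruences with infinite generic classes. Finally, we use the axiomatic state equivalence, in which one matching between two goals must work for all valuations. We make no claim about the coarser identification, possible in some domains, in which the matching may depend on the valuation.

## 6 Conclusion and Future Work

Under our assumptions on the constraint domain, a compatible equivalence relation can ignore nullary constraints and re-encode single constraints reversibly, and it can do nothing else. Over Herbrand terms, the re-encodings are renamings of symbols combined with permutations of arguments. For congruences on this domain with auxiliary symbols and finite generic classes, no weaker hypothesis makes the rule state test correct. To handle the order of a list, one must therefore change the test or provide the rearrangements as built-in bijections.

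Two questions remain open. The first is to characterize the congruences with infinite generic classes for which the test is correct. The second is to extend the classification to invariants that restrict the arguments of constraints.

## A Proof of Proposition 1

Each $s_i$ is a definable involution. So $(\emptyset,\Gamma)$ is a symmetry system, and Lemma 1 gives compatibility. On a list of length $n$, the maps $s_1,\dots,s_{n-1}$ act as the adjacent transpositions, and all other $s_i$ act trivially. The orbit of a list is therefore the set of its permutations.

Let $\sigma\approx_{\emptyset,\Gamma}\tau$ satisfy $\mathcal S$. If these states are failed or contain no $\mathit{mset}$ constraint, they are equal and final.

Otherwise, write $\sigma$ in standard form with the constraints $\mathit{mset}(L)$ and $\mathit{item}(A_1),\dots,\mathit{item}(A_k)$, and a remainder that contains neither symbol. Then $\tau$ is the same state with $\mathit{mset}(g(L))$ in place of $\mathit{mset}(L)$, for some $g$ in the group. Every derivation can be extended to a final state, in which all $k$ items are consumed and the remainder is unchanged. The final states of $\sigma$ and $\tau$ contain
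$$\mathit{mset}([A_{\pi(1)},\dots,A_{\pi(k)}|L])\quad\text{and}\quad\mathit{mset}([A_{\pi'(1)},\dots,A_{\pi'(k)}|g(L)]),$$
respectively, for some permutations $\pi$ and $\pi'$.

A fixed product of $s_1,\dots,s_{k-1}$ changes the order $\pi$ into $\pi'$, for all values of the variables. Next, write $g=s_{i_1}\cdots s_{i_m}$ and put $g'=s_{i_1+k}\cdots s_{i_m+k}$. For all terms $a_1,\dots,a_k,l$, we have
$$g'([a_1,\dots,a_k|l])=[a_1,\dots,a_k|g(l)].$$
So a single element of the group maps the first argument above to the second, for all values of the variables. Hence the two final states are equivalent. ∎
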